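# Optimal Noise for Smoothing Nondifferentiable Cost Functionals in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz cost can be made differentiable by adding noise to its argument and taking the expectation. For every norm on $R^n$, we determine up to universal constants the best tradeoff between approximation error and gradient Lipschitz constant that one noise distribution can guarantee for all Lipschitz costs. It is the square root of a Dirichlet eigenvalue of the unit ball, and uniform noise on a suitable convex body attains it. If the isometry group of the norm is irreducible, it has the order of the circumradius of the ball divided by the $n$th root of its volume. For arbitrary norms, a volume formula holds within a factor $\log^{3/2}(2n)$. The proof rests on a reverse Faber–Krahn inequality conjectured by Naor, and it also establishes his isomorphic reverse isoperimetric conjecture. For unconditional norms, the tradeoff has the same order when only convex costs are considered.

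## 1. Introduction

Bertsekas (Ref. 1, Proposition 2.4) showed that, under an integrability condition, the function

$$F(x)=E\{f(x-\omega)\}\tag{1}$$

is differentiable whenever $f$ is convex and $\omega$ has a density. He proposed minimizing $F$ in place of $f$, mentioned uniform noise on a cube as one possibility, and left the choice of distribution open. The speed of a gradient method depends on the Lipschitz constant of $\nabla F$. One would therefore like to know which distribution makes this constant smallest for a given error, and how small it can be.

Let $\|\cdot\|$ be a norm on $R^n$, with unit ball $K$ and dual norm $\|\cdot\|_*$, and let $P$ be the law of $\omega$. Over all functions $f$ that are 1-Lipschitz for this norm, the largest value of $|F(x)-f(x)|$ is

$$e(P)=E\{\|\omega\|\}.$$

It is attained by $f=\|\cdot\|$. Let $\beta(P)\le\infty$ be the least number such that, for all these $f$, the function $F$ is differentiable and

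$$\|\nabla F(x)-\nabla F(y)\|_*\le\beta(P)\|x-y\|.$$

Dilating $\omega$ does not change the product $e(P)\beta(P)$. The problem is thus to evaluate

$$S(K)=\inf\{e(P)\beta(P)\mid 0<e(P)<\infty\}.\tag{2}$$

At error $\epsilon$, the best possible gradient Lipschitz constant is $S(K)/\epsilon$.

Particular distributions are well understood. Gaussian noise and uniform noise on a ball give order $\sqrt n$ for the Euclidean norm, and the cube gives order $n$ for the $\ell_1$ norm (Refs. 2–4). Ref. 5 proves a nearly matching Euclidean lower bound for a wide class of efficient smoothing procedures. For the related problem of smoothing classifiers, Ref. 6 finds optimal shapes within restricted families of distributions and proves lower bounds for $\ell_p$ norms.

The closest work is that of Naor (Ref. 7) on random partitions of normed spaces. He obtained volume lower bounds for such partitions and related the upper bounds to Dirichlet eigenvalues. He conjectured that every symmetric convex body has a linear image of volume one whose first Dirichlet eigenvalue is $O(n)$. He also conjectured that, after a linear map, every such body is within a constant factor of a convex body whose isoperimetric quotient is $O(\sqrt n)$. He proved the first statement up to logarithmic factors, and both statements for certain families, including the $\ell_p$ balls.

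In Section 2, we first show that, for every norm,

$$S(K)\asymp\sqrt{\Lambda(K)}.\tag{3}$$

Here $\asymp$ denotes equality up to universal constants, and $\Lambda(K)$ is the supremum of the first Dirichlet eigenvalue on $K$ over all averages of the operators $-\partial_u^2$, $u\in K$. Uniform noise on a convex body $L$ with $K\subset L\subset31K$ is optimal up to a universal factor.

To evaluate (3), we prove the two conjectures above; we know of no earlier proof of either. It follows that, when $K$ is invariant under an irreducible group of orthogonal maps,

$$S(K)\asymp\frac{\max_{u\in K}|u|}{\operatorname{vol}(K)^{1/n}},\tag{4}$$

where $|\cdot|$ is the Euclidean norm. Without symmetry, volumes of sections of $K$ determine $S(K)$ within a factor of order $\log^{3/2}(2n)$.

The upper bounds apply in particular to convex costs, but the lower bounds of Section 2 use nonconvex ones. In Section 3, we prove a matching lower bound with convex costs for every unconditional norm, and we apply it to production planning.

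## 2. Main Results

The letters $c,C$ denote positive universal constants, which may change from line to line. The Euclidean unit ball is $B$, and ellipsoids are centered at the origin. For a positive semidefinite matrix $\Sigma$, let

$$D_\Sigma(\psi)=\int\langle\Sigma\nabla\psi,\nabla\psi\rangle\,dx,\qquad \lambda_\Sigma(K)=\inf\{D_\Sigma(\psi)\mid\psi\in H_0^1(\operatorname{int}K),\ \|\psi\|_2=1\}.$$

This is a concave, nondecreasing, positively homogeneous function of $\Sigma$. We have $\lambda_\Sigma(tK)=t^{-2}\lambda_\Sigma(K)$, and $\lambda_{A\Sigma A^T}(AK)=\lambda_\Sigma(K)$ for invertible $A$. Define

$$\mathcal C=\operatorname{conv}\{uu^T\mid u\in K\},\qquad\Lambda(K)=\sup_{\Sigma\in\mathcal C}\lambda_\Sigma(K).\tag{5}$$

Both $S$ and $\Lambda$ are invariant under invertible linear maps of $K$.

If $\Sigma$ is positive definite, the infimum defining $\lambda_\Sigma(K)$ has a unique nonnegative minimizer, the ground state. It is even by uniqueness, and it is log-concave (Ref. 8). The Faber–Krahn inequality, which holds for any bounded domain, gives

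$$\lambda_\Sigma(K)\ge cn(\det\Sigma)^{1/n}\operatorname{vol}(K)^{-2/n}.\tag{6}$$

For a probability density $p$, let $\|\partial_up\|_1$ be the total variation of its distributional derivative along $u$, and put

$$\tau(p)=\sup_{u\in K}\|\partial_up\|_1,\qquad T=\inf_p e(p)\tau(p).$$

Then $\|p(\cdot+v)-p\|_1\le\tau(p)\|v\|$ for all $v$. If $e(p)=1$ and $\|u\|=1$, the disjoint sets $4K$ and $4K+9u$ have probabilities at least $3/4$ and at most $1/4$. Hence $\tau(p)\ge1/9$, and $T\ge1/9$.

Convolution does not increase $\tau$. By adding a small Gaussian vector, we may therefore restrict the infimum to *regular* densities, meaning positive smooth densities with all derivatives integrable.

**Lemma 2.1.** We have $\beta(p)\le\tau(p)$ for every density $p$ with $e(p)<\infty$. Furthermore, $T/16\le S(K)\le T$.

**Proof.** If $f$ is 1-Lipschitz, then $\nabla F=(\nabla f)*p$ and $\|\nabla f\|_*\le1$ a.e. Thus

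$$\|\nabla F(x+v)-\nabla F(x)\|_*\le\|p(\cdot+v)-p\|_1\le\tau(p)\|v\|,$$

which proves the two upper bounds.

Now let $e(P)=1$ and $\beta(P)<\infty$. Choose a regular $p$ with $e(p)=1$ and $\tau(p)\le2T$, and put $q=p*P$. For every measurable $h$ with $|h|\le1$, the function $h*p$ is $2T$-Lipschitz. Consequently $|h*\partial_u^2q|\le2T\beta(P)$ for $u\in K$. Taking the supremum over $h$, we obtain $\|\partial_u^2q\|_1\le2T\beta(P)$.

Taylor's formula for $q(\cdot+su)-q(\cdot-su)$ gives

$$\|\partial_uq\|_1\le 1/s+(s/2)\|\partial_u^2q\|_1,\qquad s>0.$$

Minimizing over $s$ yields $\tau(q)^2\le4T\beta(P)$. On the other hand, $e(q)\le2$, so that $\tau(q)\ge T/2$. Hence $\beta(P)\ge T/16$. ∎

We next pass from $L^1$ to $L^2$ estimates. That three convolutions convert bounded variation into finite Fisher information was shown on the line in Ref. 9. We give a direct argument for the version needed here.

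**Lemma 2.2.** $\Lambda(K)\le CT^2$.

**Proof.** Let $p$ be regular with $e(p)=1$. Write $\tau=\tau(p)$ and $q=p*p*p$, and fix $u\in K$. Placing one derivative on each factor gives $\|\partial_u^jq\|_1\le\tau^j$ for $j\le3$. Therefore the function

$$m(x)=\max_{|s|\le1/\tau}|\partial_u^2q(x+su)|\le|\partial_u^2q(x)|+\int_{-1/\tau}^{1/\tau}|\partial_u^3q(x+su)|\,ds$$

has integral at most $3\tau^2$.

At a given $x$, take $s=(\tau^2+m/q)^{-1/2}\le1/\tau$. Since $q(x\pm su)\ge0$, we have

$$s|\partial_uq|\le q+s^2m/2\le3q/2.$$

It follows that

$$4\int(\partial_u\sqrt q)^2=\int\frac{(\partial_uq)^2}{q}\le\frac94\int(\tau^2q+m)\le9\tau^2.$$

Put $\psi(x)=\min\{1,(7-\|x\|)_+\}\sqrt{q(x)}$, which belongs to $H_0^1(\operatorname{int}7K)$. Since $e(q)\le3$, Markov's inequality gives $\|\psi\|_2^2\ge1/2$. Also $\|\partial_u\psi\|_2\le1+3\tau/2\le11\tau$ for all $u\in K$. Hence, for every $\Sigma\in\mathcal C$,

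$$\lambda_\Sigma(K)=49\lambda_\Sigma(7K)\le49\cdot242\,\tau^2.$$

Taking the infimum over $p$ proves the lemma. ∎

Squared ground states are the classical minimizers of Fisher information on a domain (see Ref. 10). If $\Sigma$ is chosen to be least favorable, one ground state serves for all directions at once.

**Lemma 2.3.** There is an even log-concave $\psi\in H_0^1(\operatorname{int}K)$ such that $\|\psi\|_2=1$ and $\|\partial_u\psi\|_2^2\le2\Lambda(K)$ for all $u\in K$.

**Proof.** Fix a positive definite $\Sigma_0\in\mathcal C$. The compact convex set $\mathcal C'=(\mathcal C+\Sigma_0)/2\subset\mathcal C$ consists of positive definite matrices. The concave function $\lambda_\Sigma(K)$ is continuous there, so it attains a maximum $\lambda^*\le\Lambda(K)$ at some $\Sigma^*$. Let $\psi$ be the ground state for $\Sigma^*$.

Given $\Sigma\in\mathcal C'$ and $0<t<1$, let $\psi_t$ be the ground state for $(1-t)\Sigma^*+t\Sigma$. Then

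$$(1-t)D_{\Sigma^*}(\psi_t)+tD_\Sigma(\psi_t)\le\lambda^*\le D_{\Sigma^*}(\psi_t).$$

Thus $D_\Sigma(\psi_t)\le\lambda^*$ and $D_{\Sigma^*}(\psi_t)\le\lambda^*/(1-t)$. Along a sequence $t\to0$, the functions $\psi_t$ converge weakly in $H_0^1$ and strongly in $L^2$. The limit is a nonnegative minimizer for $\Sigma^*$, so it equals $\psi$. Lower semicontinuity gives $D_\Sigma(\psi)\le\lambda^*$. It remains to take $\Sigma=(uu^T+\Sigma_0)/2$. ∎

The following lemma replaces a log-concave density by a uniform one, again in all directions at once.

**Lemma 2.4.** Let $p$ be an even log-concave density supported in $K$. There is a symmetric convex body $L$, with $K\subset L\subset31K$, whose uniform density $p_L$ satisfies

$$\|\partial_up_L\|_1\le12\|\partial_up\|_1,\qquad\forall u\in R^n.\tag{7}$$

**Proof.** We use Prékopa's theorem that marginals and convolutions of log-concave functions are log-concave (see Ref. 8). Define an even convex function $W$ by

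$$e^{-W}=p*e^{-n\|\cdot\|/10},$$

and let $q$ be the probability density proportional to $e^{-W}$. Then $\|\partial_uq\|_1\le\|\partial_up\|_1$, and $|W(x)-n\|x\|/10|\le n/10$. The sets $L_s=\{W\le s\}$ therefore satisfy

$$\{\|x\|\le10s/n-1\}\subset L_s\subset\{\|x\|\le10s/n+1\}.\tag{8}$$

The function $g(s)=e^{-s}\operatorname{vol}(L_s)$ is upper semicontinuous and tends to zero at $\pm\infty$. Let $s_0=nt$ maximize it. From $g(s_0)\ge g(n)$ and (8), we get $e^{-t}(10t+1)\ge9/e$, which forces $1/5\le t\le3$. Thus $L=L_{s_0}$ lies between $K$ and $31K$.

Fix $u$ with $|u|=1$. Let $\Pi$ be the orthogonal projection onto $u^\perp$, and put $g_u(s)=e^{-s}\operatorname{vol}_{n-1}(\Pi L_s)$. On each line, the variation of an integrable unimodal function is twice its supremum. Hence

$$\|\partial_up_L\|_1=\frac{2g_u(s_0)}{g(s_0)},\qquad\|\partial_uq\|_1=\frac{2\int g_u}{\int g}.$$

Write $\hat g$ and $\hat g_u$ for $g$ and $g_u$ normalized to have integral one. It suffices to prove that $\sup\hat g_u\le12\sup\hat g$.

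Let $\nu$ be the log-concave probability measure with density proportional to $e^{-s}$ on the convex set $\{(z,s)\mid z\in\Pi L_s\}$. Let $\ell(z,s)$ be the length of the chord $L_s\cap(z+Ru)$. This function is concave and $\nu$-a.e. positive. Its tail $\nu(\ell>r)$ is therefore log-concave in $r$ and equals one at zero, so that

$$\nu(\ell>r+r')\le\nu(\ell>r)\,\nu(\ell>r'),\qquad r,r'\ge0.$$

Integration over $r$ and $r'$ gives

$$\int\ell^2d\nu\le2\Big(\int\ell\,d\nu\Big)^2.\tag{9}$$

The $s$-marginal of $\nu$ is $\hat g_u$, and that of $\ell\,d\nu/\int\ell\,d\nu$ is $\hat g$. The standard deviation of a log-concave density on the line is at most the reciprocal of its supremum (Ref. 11, Lemma 5.5). By Chebyshev's inequality, some interval of length $6/\sup\hat g_u$ has a complement of $\hat g_u$-probability at most $1/8$. By (9) and the Cauchy–Schwarz inequality, this complement has $\hat g$-probability at most $1/2$. Therefore $\sup\hat g\ge\sup\hat g_u/12$. ∎

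**Proposition 2.1.** For every norm on $R^n$,

$$c\sqrt{\Lambda(K)}\le S(K)\le\sqrt{8\Lambda(K)}.$$

Moreover, there is a symmetric convex body $L$, with $K\subset L\subset31K$, such that $e(p_L)\beta(p_L)\le CS(K)$.

**Proof.** The lower bound follows from Lemmas 2.1 and 2.2. Take $p=\psi^2$, with $\psi$ as in Lemma 2.3. Then $e(p)\le1$, and $\|\partial_up\|_1\le2\|\partial_u\psi\|_2\le\sqrt{8\Lambda(K)}$ for $u\in K$. Lemma 2.1 gives the upper bound. Applying Lemma 2.4 to $p$, we obtain $e(p_L)\beta(p_L)\le31\cdot12\sqrt{8\Lambda(K)}$. ∎

To evaluate $\Lambda(K)$, we need a converse of (6). Let $N(A,A')$ be the least number of translates of $A'$ that cover $A$. We use Pisier's theorem (Ref. 12; see also Ref. 13, Chapter 8), with the exponent $4/3$. It provides a universal $C_0$ such that every symmetric convex body $K\subset R^n$ has an ellipsoid $\mathcal E$ with

$$\max\{N(K,t\mathcal E),\,N(\mathcal E,tK)\}\le\exp(C_0nt^{-4/3}),\qquad t\ge1.\tag{10}$$

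Let $\gamma_\Sigma$ be the centered Gaussian measure with covariance $\Sigma$, and let $\gamma=\gamma_I$. By Anderson's inequality, translating a symmetric convex set does not increase its $\gamma$-measure. By the Gaussian isoperimetric inequality (Ref. 13), $\gamma(A)\ge e^{-m}$ implies

$$\gamma\big(A+(\sqrt{2m}+s)B\big)\ge1-\tfrac12e^{-s^2/2},\qquad s\ge0.\tag{11}$$

The next lemma passes from covering numbers to Gaussian measure by the method of Kuelbs and Li (Ref. 14). What matters afterwards is that the exponent of $t$ in (12) exceeds 2.

**Lemma 2.5.** There are universal constants $C_1,t_0$ with the following property. If $\mathcal E=\sqrt n\,\Sigma^{1/2}B$ satisfies (10), then

$$\operatorname{vol}(K)\le C_1^n(\det\Sigma)^{1/2},\qquad\gamma_\Sigma(tK)\ge\exp(-C_1n/t^4)\quad\text{for all }t\ge t_0.\tag{12}$$

**Proof.** We may assume that $\Sigma=I$. The first inequality follows from (10) and $\operatorname{vol}(\sqrt nB)\le(2\pi e)^{n/2}$.

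Consider the nonincreasing function $\phi(t)=-\log\gamma(tK)$. The set $2\mathcal E$ has measure at least $3/4$ and is covered by $e^{C_0n}$ translates of $2K$. Hence $\phi(2)\le an$, where $a=C_0+32$. Choose $t_0\ge\sqrt{2a}$ so large that $C_0(\sqrt{2a}/t_0)^{4/3}\le a/32$, and put

$$t_j=2^jt_0,\qquad m_j=16^{-j}an.$$

Let $J$ be the first index with $m_J<32$. Then $m_J\ge2$.

We claim that $\phi(t_j)\le m_j$ for $j\le J$. This holds for $j=0$. Suppose that it holds for some $j<J$, and put $r=\sqrt{2m_j}$. By (11), $\gamma(t_jK+rB)\ge1/2$. Since $t_j\sqrt n/r=8^jt_0/\sqrt{2a}\ge1$, (10) gives

$$\log N(rB,t_jK)\le m_j/32.$$

Thus $t_jK+rB$ is covered by at most $e^{m_j/32}$ translates of $2t_jK$. Anderson's inequality yields

$$\phi(t_{j+1})\le\log2+m_j/32\le m_{j+1}.$$

This proves the claim, and hence (12) for $t_0\le t\le t_J$.

Finally, $\gamma(t_JK)\ge e^{-32}$. A symmetric slab of half-width $w$ has measure at most $w$, so $t_JK\supset e^{-32}B$. By (11),

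$$\gamma\big([1+e^{32}(8+s)]\,t_JK\big)\ge1-\tfrac12e^{-s^2/2},\qquad s\ge0.$$

Together with $\phi(t_J)\le32$, this gives $\phi(zt_J)\le Cz^{-4}$ for all $z\ge1$. Since $t_J^4=t_0^4an/m_J\le Cn$, (12) holds for $t\ge t_J$ as well. ∎

We now use (12) to keep a Brownian path inside a multiple of $K$. Estimating small-ball probabilities through the Schauder expansion is a known device (Ref. 15).

**Lemma 2.6.** If a positive definite matrix $\Sigma$ satisfies (12), then $\lambda_\Sigma(K)\le Cn$.

**Proof.** Assume again that $\Sigma=I$. Standard Brownian motion in $R^n$ has the Lévy–Ciesielski expansion

$$X_s=s\xi+\sum_{j\ge0}\sum_{i=1}^{2^j}2^{-j/2-1}h_{ji}(s)\xi_{ji},\qquad0\le s\le1.$$

Here $\xi$ and the $\xi_{ji}$ are independent with law $\gamma$. For each $j$, the $h_{ji}$ are tent functions of height one on nonoverlapping intervals.

Consider the event that $\xi\in t_0K$ and $\xi_{ji}\in2^{j/3}t_0K$ for all $j,i$. By (12), its probability is at least

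$$\exp\Big[-C_1nt_0^{-4}\Big(1+\sum_{j\ge0}2^j2^{-4j/3}\Big)\Big]\ge e^{-Cn}.$$

On this event, for all $s\le1$,

$$\|X_s\|\le t_0\Big(1+\tfrac12\sum_{j\ge0}2^{-j/6}\Big)<6t_0.$$

The path therefore stays in $\Omega=\operatorname{int}(6t_0K)$ up to time one with probability at least $e^{-Cn}$.

Let $Q_s$ be the semigroup of Brownian motion killed on leaving $\Omega$. Its norm on $L^2(\Omega)$ is $e^{-s\lambda/2}$, where $\lambda=\lambda_I(6t_0K)$. Its kernel $k_s$ is bounded by the free heat kernel, so $\|k_{1/2}(0,\cdot)\|_2^2\le(2\pi)^{-n/2}\le1$. Hence

$$e^{-Cn}\le\int_\Omega k_{1/2}(0,x)\,(Q_{1/2}1)(x)\,dx\le e^{-\lambda/4}\operatorname{vol}(\Omega)^{1/2}\le e^{-\lambda/4}(6t_0C_1)^{n/2}.$$

Thus $\lambda\le Cn$, and $\lambda_I(K)=36t_0^2\lambda\le Cn$. ∎

The following proposition contains the two conjectures of Ref. 7, and it respects the symmetries of $K$. The use of the Gaussian (B) theorem to select a position follows Bobkov (Ref. 16).

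**Proposition 2.2.** Let $K\subset R^n$ be a symmetric convex body, and let $\Gamma$ be a group, possibly trivial, of orthogonal maps preserving $K$. There is a positive definite $\Sigma$ of determinant one, commuting with $\Gamma$, such that $K'=\Sigma^{-1/2}K$ satisfies

$$\lambda_I(K')\le Cn\operatorname{vol}(K)^{-2/n}.\tag{13}$$

Furthermore, there is a symmetric convex body $L$ with $K'\subset L\subset31K'$ and

$$\operatorname{vol}_{n-1}(\partial L)\le C\sqrt n\operatorname{vol}(L)^{(n-1)/n}.\tag{14}$$

**Proof.** With the affine-invariant metric, the positive definite matrices form a complete, simply connected manifold of nonpositive curvature. Its geodesics are the curves $s\mapsto Ae^{s\Delta}A^T$, with $A$ invertible and $\Delta$ diagonal. Every point has a unique nearest point in any nonempty, closed, geodesically convex subset (Ref. 17, Chapters II.2 and II.10).

Let $\mathcal A$ be the set of positive definite matrices satisfying (12). It is closed, and it is nonempty by Lemma 2.5. The (B) theorem (Ref. 18) states that $s\mapsto\gamma(e^{s\Delta}K_1)$ is log-concave for every symmetric convex set $K_1$ and every diagonal $\Delta$. Hence $\gamma_\Sigma(tK)$ is log-concave along geodesics. Since $\log\det\Sigma$ is affine along them, $\mathcal A$ is geodesically convex.

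For $g\in\Gamma$, the isometry $\Sigma\mapsto g\Sigma g^T$ preserves both $\mathcal A$ and $I$. It therefore fixes the point $\Sigma_1$ of $\mathcal A$ nearest to $I$. Put $\Sigma=(\det\Sigma_1)^{-1/n}\Sigma_1$. By Lemma 2.6 and (12),

$$\lambda_I(K')=\lambda_\Sigma(K)\le Cn(\det\Sigma_1)^{-1/n}\le Cn\operatorname{vol}(K)^{-2/n}.$$

Now apply Lemma 2.4 to $p=\psi^2$, where $\psi$ is the ground state for $\lambda_I(K')$. Averaging (7) over the Euclidean unit sphere gives

$$\frac{\operatorname{vol}_{n-1}(\partial L)}{\operatorname{vol}(L)}\le12\int|\nabla p|\le24\sqrt{\lambda_I(K')}.$$

Since $\operatorname{vol}(L)^{1/n}\le31\operatorname{vol}(K)^{1/n}$, (14) follows from (13). ∎

**Proposition 2.3.** Suppose that $K$ is preserved by a group $\Gamma$ of orthogonal maps with no invariant subspace other than $\{0\}$ and $R^n$. Let $\rho=\max_{u\in K}|u|$. Then

$$c\rho\operatorname{vol}(K)^{-1/n}\le S(K)\le C\rho\operatorname{vol}(K)^{-1/n}.$$

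**Proof.** We may assume that $\Gamma$ is closed. A symmetric matrix commuting with $\Gamma$ has invariant eigenspaces, so it is a multiple of $I$. By (6) and (13), $\lambda_I(K)\asymp n\operatorname{vol}(K)^{-2/n}$.

For $\Sigma\in\mathcal C$, the Haar average of $g\Sigma g^T$ over $\Gamma$ equals $(\operatorname{tr}\Sigma/n)I$ and belongs to $\mathcal C$. By concavity, this averaging does not decrease $\lambda_\Sigma(K)$. The largest trace in $\mathcal C$ is $\rho^2$, so $\Lambda(K)=\rho^2\lambda_I(K)/n$. Proposition 2.1 completes the proof. ∎

The hypothesis holds for every norm invariant under signed permutations of coordinates. It also holds for every matrix norm invariant under signed permutations of rows and of columns. This includes all unitarily invariant norms and all $\ell_p\to\ell_q$ operator norms. For example, the classical volume estimates give $S\asymp n^{\max\{1/2,1/p\}}$ for $\ell_p^n$, and $S\asymp m^{\max\{1,1/2+1/p\}}$ for the Schatten $p$-norm on $m\times m$ matrices. The constants are uniform over $1\le p\le\infty$.

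For a norm without symmetries, the difficulty may be concentrated in a subspace. Define

$$V(K)=\max_{1\le k\le n}\ \sup_{\dim Y=k}\ \inf_{\mathcal E\supset K}\ \sqrt k\left[\frac{\operatorname{vol}_k(\mathcal E\cap Y)}{\operatorname{vol}_k(K\cap Y)}\right]^{1/k},$$

where $Y$ ranges over subspaces and $\mathcal E$ over ellipsoids. This quantity is also linearly invariant.

**Proposition 2.4.** For every norm on $R^n$,

$$cV(K)\le S(K)\le CV(K)\log^{3/2}(2n).$$

**Proof.** By Proposition 2.1, it suffices to compare $V=V(K)$ with $\sqrt\Lambda$, where $\Lambda=\Lambda(K)$.

Take $\psi$ from Lemma 2.3, and put $M=\int\nabla\psi\nabla\psi^T$. This matrix is positive definite, and $\mathcal E=\{x\mid\langle Mx,x\rangle\le2\Lambda\}$ contains $K$. Let $\dim Y=k$, and let $M_Y$ be the restriction of the quadratic form $M$ to $Y$. Apply (6), with the matrix $M_Y^{-1}$, on each section of $K$ parallel to $Y$. By Brunn's theorem, the central section has the largest volume. Integrating over the sections, we obtain

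$$k=\operatorname{tr}(M_Y^{-1}M_Y)\ge ck(\det M_Y)^{-1/k}\operatorname{vol}_k(K\cap Y)^{-2/k}.$$

Since $\operatorname{vol}_k(\mathcal E\cap Y)^{1/k}\le C\sqrt{\Lambda/k}\,(\det M_Y)^{-1/(2k)}$, it follows that $V\le C\sqrt\Lambda$.

For the converse, we bound $\lambda_\Sigma(K)$ for $\Sigma\in\mathcal C$. Replacing $\Sigma$ by $(\Sigma+\Sigma_0)/2$, as in Lemma 2.3, loses at most a factor 2. After a linear change of variables, we may thus assume that $\Sigma=I\in\mathcal C$.

If $\mathcal E=\{x\mid\langle Qx,x\rangle\le1\}$ contains $K$, then $\operatorname{tr}Q\le1$. Hence $(\det Q_Y)^{1/k}\le1/k$, and $\operatorname{vol}_k(\mathcal E\cap Y)^{1/k}\ge2$. Consequently, every $k$-dimensional subspace $Y$ satisfies

$$\operatorname{vol}_k(K\cap Y)^{1/k}\ge2\sqrt k/V.\tag{15}$$

We claim that every subspace $H$ of dimension $m\ge1$ contains a subspace $Z$ with

$$\dim Z>m/2,\qquad\lambda_{\Pi_Z}(K\cap H)\le CV^2.\tag{16}$$

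Here $\Pi_Z$ is the orthogonal projection onto $Z$, and the eigenvalue is computed within $H$.

To see this, let $\mathcal E_H=\sqrt m\,\Sigma_H^{1/2}(B\cap H)$ satisfy (10) for $K\cap H$, and let $r_1\le\dots\le r_m$ be its semiaxes. Put $k=\lceil m/2\rceil$, and let $Y$ be the span of the first $k$ axes. Covering $K\cap H$ by translates of $\mathcal E_H$, we find

$$\operatorname{vol}_k(K\cap Y)\le e^{C_0m}\operatorname{vol}_k(\mathcal E_H\cap Y)\le(Cr_k/\sqrt k)^k.$$

By (15), $r_k\ge cm/V$. If $Z$ is the span of the axes numbered $k,\dots,m$, then $\Sigma_H\succeq(cm/V^2)\Pi_Z$. Lemmas 2.5 and 2.6 give $\lambda_{\Sigma_H}(K\cap H)\le Cm$, and (16) follows.

Start with $H_1=R^n$, choose $Z_j\subset H_j$ by (16), and put $H_{j+1}=H_j\cap Z_j^\perp$. This gives an orthogonal decomposition $R^n=Z_1\oplus\dots\oplus Z_d$ with $d\le1+\log_2n$. For each $j$, choose a smooth function $\psi_j$ on $H_j$, supported in the relative interior of $K\cap H_j$, with

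$$\int_{H_j}\psi_j^2=1,\qquad\int_{H_j}|\Pi_{Z_j}\nabla\psi_j|^2\le CV^2.$$

Let $p$ be the convolution of the $d$ probability measures with densities $\psi_j^2$ on $H_j$. It is a smooth density with compact support in the interior of $dK$. In particular, $\sqrt p$ is Lipschitz. Differentiating the $j$th factor and using the Cauchy–Schwarz inequality, we get

$$\int|\Pi_{Z_j}\nabla\sqrt p|^2\le\int_{H_j}|\Pi_{Z_j}\nabla\psi_j|^2\le CV^2.$$

Summation over $j$ gives $\lambda_I(dK)\le CdV^2$. Hence $\lambda_I(K)\le Cd^3V^2$. ∎

## 3. Convex Costs and the Problem of Production Planning

Define $\beta_c(P)$ and $S_c(K)$ in the same way as $\beta(P)$ and $S(K)$, but with $f$ restricted to convex 1-Lipschitz functions. The worst error is still $e(P)$, because the norm is convex. We begin with bounds that hold for all norms.

**Proposition 3.1.** For every norm on $R^n$, we have $\sqrt n/2\le S_c(K)\le S(K)\le n$.

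**Proof.** The density proportional to $e^{-\|x\|}$ has $e(p)=n$ and $\tau(p)\le1$, which gives the upper bound.

Let $e(P)=1$ and $\beta=\beta_c(P)<\infty$. Given $y$ with $\|y\|_*=1$, choose $u\in K$ with $\langle y,u\rangle=1$, and take $f=|\langle y,\cdot\rangle|$. For $t>0$,

$$2t\le F(tu)+F(-tu)\le2E\{|\langle y,\omega\rangle|\}+\beta t^2.$$

Taking $t=1/\beta$ and using homogeneity, we obtain

$$E\{|\langle y,\omega\rangle|\}\ge\|y\|_*/(2\beta),\qquad\forall y\in R^n.\tag{17}$$

Put $A=E\{\omega\omega^T/\|\omega\|\}$, with the integrand equal to zero at $\omega=0$. By (17) and the Cauchy–Schwarz inequality, $\langle Ay,y\rangle\ge\|y\|_*^2/(4\beta^2)$. By duality, $\langle A^{-1}x,x\rangle\le4\beta^2\|x\|^2$. Hence

$$n=E\{\langle A^{-1}\omega,\omega\rangle/\|\omega\|\}\le4\beta^2.\qquad∎$$

In particular, $S_c\asymp S$ whenever $S$ has order $\sqrt n$, as it does for the spectral norm.

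In a planning problem such as that of Ref. 1, Section 3, the coordinates are production levels. It is then natural to use a norm that is *unconditional*, that is, unchanged when the signs of coordinates are changed. For such norms, independent perturbations of the production levels are optimal, even if only convex costs are considered.

**Proposition 3.2.** Let the norm be unconditional, and put

$$U=\inf_{a_i>0,\ \|a\|\le1}\ \max_{u\in K}\Big(\sum_{i=1}^nu_i^2/a_i^2\Big)^{1/2}.$$

Then $cU\le S_c(K)\le S(K)\le\pi U$. The upper bound is obtained from independent coordinates $\omega_i$ with densities $a_i^{-1}\cos^2(\pi t/2a_i)$ on $[-a_i,a_i]$.

**Proof.** An unconditional norm is nondecreasing in the absolute values of the coordinates. The stated product density $p$ therefore has $e(p)\le\|a\|\le1$. Also,

$$\|\partial_up\|_1^2\le\int(\partial_up)^2/p=\pi^2\sum_iu_i^2/a_i^2.$$

Lemma 2.1 gives the upper bound.

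Conversely, let $e(P)=1$ and $\beta=\beta_c(P)<\infty$. Put $a_i=E\{|\omega_i|\}$. These numbers are positive by (17), and $\|a\|\le1$ by Jensen's inequality. Let $u\in K$, with nonnegative coordinates, maximize $(\sum u_i^2/a_i^2)^{1/2}$, and denote the maximum by $w$. Then $w\ge U$. The numbers $y_i=u_i/(a_i^2w^2)$ satisfy

$$\sum_iy_iu_i=1,\qquad\sum_iy_i^2a_i^2=w^{-2},\qquad\sum_iy_i|v_i|\le\|v\|\quad\forall v\in R^n.\tag{18}$$

The last relation follows from the Cauchy–Schwarz inequality.

Let $\kappa$ be a primitive of $\arctan$. Then $|\kappa'|\le\pi/2$ and $|\kappa'''(t)|\le\kappa''(t)=1/(1+t^2)$. For a sign vector $\sigma\in\{-1,1\}^n$, define

$$h_\sigma(x)=\sum_i\sigma_iy_ia_i\arctan(x_i/a_i),$$

$$f_\sigma(x)=\frac1w\,\kappa\big(wh_\sigma(x)\big)+\frac\pi2\sum_iy_ia_i\,\kappa(x_i/a_i).$$

We have $|\partial_if_\sigma|\le\pi y_i$, so $f_\sigma$ is $\pi$-Lipschitz by (18). Its Hessian is bounded. The Hessian of the last sum dominates the diagonal matrix $-\kappa'(wh_\sigma)\nabla^2h_\sigma$, and therefore

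$$\nabla^2f_\sigma\succeq\frac{w}{1+w^2h_\sigma^2}\,\nabla h_\sigma\nabla h_\sigma^T.$$

In particular, $f_\sigma$ is convex.

The derivative of $h_\sigma$ along the vector $(\sigma_iu_i)_i\in K$ is

$$b(x)=\sum_i\frac{y_iu_i}{1+x_i^2/a_i^2},$$

which does not depend on $\sigma$. Differentiating the expected cost twice along this vector at the origin, we obtain

$$\pi\beta\ge E\Big\{\frac{w\,b(\omega)^2}{1+w^2h_\sigma(\omega)^2}\Big\}.\tag{19}$$

For each $\omega$, the average of $w^2h_\sigma(\omega)^2$ over $\sigma$ is at most $\pi^2/4$, by (18). Since $|\omega_i|\le2a_i$ with probability at least $1/2$, we also have $E\{b(\omega)\}\ge1/10$. Averaging (19) over $\sigma$ and applying Jensen's inequality gives

$$\pi\beta\ge\frac{w}{100(1+\pi^2/4)}.\qquad∎$$

Two cases show how much the choice of noise matters. The separable cost of Ref. 1 is Lipschitz in a weighted $\ell_1$ norm. After rescaling the coordinates, $U=n$, and uniform noise on $[-1,1]^n$ has $e(p)\tau(p)=n/2$. For the class of convex costs that are Lipschitz in this norm, the cube proposed in Ref. 1 is thus optimal up to a constant.

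Suppose instead that the cost is Lipschitz in the $\ell_\infty$ norm, as when the firm is penalized for its largest surplus. Then $U=\sqrt n$. For $n\ge2$, take $f(x)=\max_ix_i$ with uniform noise on $[-1,1]^n$. Each $\partial_i^2F(x)$ tends to $1/2$ as $x\to0$. Averaging second derivatives over sign vectors gives $\beta_c\ge n/2$, while $e\ge1/2$. The cube therefore loses a factor of order $\sqrt n$, which the squared-cosine density recovers.

## 4. Conclusions

For Lipschitz costs in any norm, the best tradeoff obtainable from the expectation (1) is $\sqrt{\Lambda(K)}$ up to universal constants. It is attained by uniform noise on a convex body within a fixed factor of the unit ball. The reverse Faber–Krahn inequality turns this into the volume formula (4) for norms with irreducible symmetry. For unconditional norms, convex costs are as hard to smooth as general Lipschitz costs, and independent noise is optimal up to a constant.

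Three questions are not settled here. We do not know whether $S_c(K)\asymp S(K)$ for every norm. We have not determined the best power of the logarithm in Proposition 2.4. Finally, outside the unconditional case, the optimal noise is defined through an eigenfunction, and we make no claim about the cost of sampling it.
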